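# Gain margins of weakly hard real-time control systems and the price of an unannounced loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much uncertainty in the input gain a control loop can tolerate when up to $m$ out of any $k$ consecutive control inputs may be lost. The plant has a single input, no poles on the unit circle, and $n$ unstable poles whose product has modulus $M$. The gain error is real and time-varying, and the controller may be nonlinear and have unlimited memory. Without losses, the margin is known to be $1/M$. We show that, if lost inputs are replaced by zero and $k>nm$, every uncertainty radius below $M^{-k/(k-nm)}$ is tolerated by an explicit static state feedback. Our main result is that, for every fixed plant, this is optimal to first order as $m/k\to0$ among all controllers that do not know future losses: the margin is $M^{-1-nm/k+o(m/k)}$. In the same regime, holding the last input is strictly worse than zeroing it. For almost all plants and $m=1$, we also compute the first-order coefficient for the hold strategy and for every finite look-ahead of the losses. For strongly unstable plants, we obtain asymptotically matching bounds under every $(m,k)$ constraint.

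## 1 INTRODUCTION

Packet dropouts and missed deadlines both prevent a control input from reaching the actuator. Weakly hard real-time (WHRT) constraints [3] describe such losses by limiting their number in a sliding window. The resulting loop is a switched system with constrained switching, for which stabilizing controllers can be computed from linear matrix inequalities (LMIs) [4, 16]. Lang, Seidel, and Allgöwer [15] extended this approach to uncertain plants and illustrated it on a WHRT control system with an uncertain input gain.

Such a design certifies that a given uncertainty is tolerated. It does not tell us how much uncertainty the best controller tolerates, or how this amount depends on the plant and the constraint. This is the question studied here.

Without losses, the largest tolerable relative gain error of a single-input plant is $1/M$, where $M$ is the modulus of the product of the unstable poles [9, 11]. The same number governs mean-square stabilization under independent losses [8], also in combination with quantization [18] or equidistant transmission schedules [13]. It likewise governs multirate control over uncertain channels [5]. Since a WHRT constraint guarantees $k-m$ inputs in $k$ steps, these results suggest the margin $M^{-k/(k-m)}$. We will see that this is correct for one unstable pole. For every plant with two or more, it is wrong already to first order in $m/k$.

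The reason is that the controller does not know when the next loss occurs. Jungers, Kundu, and Heemels [14] decide controllability under constrained losses when the input may depend on the whole loss sequence, and they point out that this knowledge is often unavailable. LMI conditions for controllers with finite look-ahead are given in [10], but they yield no formula for the margin. In continuous time, Chitour and Sigalotti [6] showed that the achievable decay rate changes qualitatively with the fraction of time during which the input acts. For stochastic losses and quadratic cost, Schenato [17] showed that neither zeroing nor holding a lost input is always better.

**Contribution.** We say that a loss *costs $\gamma$ samples* if the margin is $M^{-1-\gamma m/k+o(m/k)}$ as $m/k\to0$ for a fixed plant. The formula suggested above corresponds to $\gamma=1$. For stabilizable single-input plants with $n$ unstable poles and none on the unit circle, we prove the following.

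- Under the zero strategy, static state feedback guarantees the margin $M^{-k/(k-nm)}$ whenever $k>nm$ (Theorem 1).
- An unannounced loss costs exactly $n$ samples, even for nonlinear controllers with memory. Under the hold strategy it costs strictly more (Theorem 2).
- For $m=1$ and under an explicit genericity condition, we compute the cost of a loss that is announced $d$ steps ahead. It decreases from $n$ to $1$ as $d\to\infty$. We also compute the cost under the hold strategy (Theorem 3).
- For strongly unstable plants and the zero strategy without look-ahead, the window length $k$ is effectively replaced by $\lceil k/n\rceil$. In this setting, all plants with $n$ unstable poles can be stabilized if and only if $k>nm$ (Theorem 4).

The main work lies in the converse statements. They rest on the fact that, close to the loss-free margin, every norm which serves as a control Lyapunov function is almost invariant under a group of orthogonal matrices determined by the plant.

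**Outline.** Section 2 defines the margins. Section 3 derives properties shared by all stabilizing controllers, and Section 4 constructs controllers. The two are combined in Section 5, and Section 6 contains examples.

**Notation.** The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. For $X\succ0$ we set $\|x\|_X=(x^\top Xx)^{1/2}$. The dual of a norm $N$ is $N^*(p)=\max_{N(x)\le1}p^\top x$. Convergence of norms means uniform convergence on the Euclidean unit sphere. A string of $d$ ones is written $1^d$.

## 2 SYSTEM FORMULATION

We consider the plant
$$x(t+1)=Ax(t)+(1+\delta(t))\,b\,\bar u(t),\qquad |\delta(t)|\le r, \tag{1}$$
where $x(t)\in\mathbb R^n$, $\bar u(t)\in\mathbb R$, $0\le r<1$, and $\delta$ is an arbitrary real sequence.

**Definition 1 (WHRT control system).** Let $1\le m<k$. A sequence $\sigma\in\{0,1\}^{\mathbb N}$ is *admissible* if any $k$ consecutive entries contain at most $m$ zeros. If $\sigma(t)=1$, then $\bar u(t)$ is the controller output $u(t)$. If $\sigma(t)=0$, then $\bar u(t)=0$ under the *zero strategy*, and $\bar u(t)=\bar u(t-1)$ under the *hold strategy*, with $\bar u(-1)=0$.

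**Definition 2 (Margin).** A controller with *look-ahead* $d\in\mathbb N$ chooses $u(t)$ as an arbitrary function of $t$, $x(0)$, $\delta(0),\dots,\delta(t-1)$, and $\sigma(0),\dots,\sigma(t+d)$. It *tolerates* the radius $r$ if there are $C>0$ and $\lambda\in(0,1)$ such that
$$\|x(t)\|\le C\lambda^t\|x(0)\|$$
for all $t$, $x(0)$, $\delta$, and admissible $\sigma$. The *margin* $r_d(m,k)$ is the supremum of the radii that such controllers tolerate under the zero strategy, with $\sup\emptyset=0$. The margin under the hold strategy with $d=0$ is $r_{\rm h}(m,k)$.

The value $u(t)$ matters only if $\sigma(t)=1$. Hence $d=0$ describes controllers that know only the past losses. This includes the node-dependent and the node-independent controllers of [15].

Throughout, we assume that **$(A,b)$ is controllable and all eigenvalues of $A$ have modulus greater than one**, and we set $M=|\det A|$.

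This covers every unstable, stabilizable plant without poles on the unit circle, with $n$ the number of its unstable poles. Indeed, a controller for the whole plant restricts to one for the unstable part. Conversely, if the unstable part decays exponentially, then by (1) so does $(1+\delta)\bar u$, and therefore so does the stable part.

## 3 ANALYSIS

For $0<r<1$ and a norm $N$, one successful control attempt is described by the norm
$$(T_rN)(x)=\min_{u\in\mathbb R}\ \max_{\delta=\pm r}N\big(Ax+(1+\delta)bu\big).$$
The map $T_r$ is monotone and positively homogeneous. We first evaluate it on quadratic norms and then turn to arbitrary ones.

### 3.1 Quadratic norms

For $X\succ0$, define
$$K(X)=-\frac{b^\top XA}{b^\top Xb},\qquad G_r(X)=A^\top XA-(1-r^2)\frac{A^\top Xbb^\top XA}{b^\top Xb}.$$
The map $G_r$ is the modified Riccati map familiar from [8, 9, 11]. The next two lemmas collect the standard facts about it that we need.

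The symbol $\mathbb E$ refers to a random sign $\epsilon$ with $\Pr(\epsilon=\pm)=(1\mp r)/2$, and to $\delta=\epsilon r$. These probabilities give $\mathbb E[\delta(1+\delta)]=0$ and $\mathbb E(1+\delta)^2=1-r^2$.

**Lemma 1.** *Let $X\succ0$, $C_\delta=A+(1+\delta)bK(X)$, and $x^+=Ax+(1+\delta)bu$.*

*(i) $C_\delta^\top XC_\delta\preceq G_r(X)$ for $|\delta|\le r$, with equality for $\delta=\pm r$. Moreover, $G_r(X)\succeq r^2A^\top XA$ and $\det G_r(X)=(rM)^2\det X$.*

*(ii) For all $x$ and $u$,*
$$\mathbb E[C_\delta^\top Xx^+]=G_r(X)x, \tag{2}$$
$$\mathbb E\|x^+\|_X^2=\|x\|_{G_r(X)}^2+(1-r^2)\,b^\top Xb\,\big(u-K(X)x\big)^2. \tag{3}$$

*(iii) $T_r\|\cdot\|_X=\|\cdot\|_{G_r(X)}$.*

*Proof.* Let $\Pi=bb^\top X/(b^\top Xb)$ be the $X$-orthogonal projection onto the span of $b$. Then $C_\delta=(I-\Pi-\delta\Pi)A$. Thus $\det C_\delta=-\delta\det A$ and
$$\|C_\delta x\|_X^2=\|(I-\Pi)Ax\|_X^2+\delta^2\|\Pi Ax\|_X^2,$$
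which gives (i). Next, $x^+=C_\delta x+(1+\delta)b(u-K(X)x)$ and $C_\delta^\top Xb=-\delta A^\top Xb$. The mixed terms in (2) and (3) are therefore multiples of $\mathbb E[\delta(1+\delta)]=0$. Finally, (iii) follows from (i) and (3). ∎

**Corollary 1.** *Under either strategy, every tolerated radius satisfies $r<1/M$. Moreover, $r_d(m,k)\le M^{-k/(k-m)}$ for all $d$.*

*Proof.* Let $r>0$ be tolerated under the zero strategy. Fix a $k$-periodic $\sigma$ with $m$ zeros per period. Start from $I$ at time $jk$ and go backwards, applying $G_r$ at each success and $X\mapsto A^\top XA$ at each loss. The resulting matrix $Y$ has determinant $(M^kr^{k-m})^{2j}$.

By Lemma 1(iii), against any controller the values $\delta(t)=\pm r$ can be chosen successively such that $\|x(jk)\|\ge\|x(0)\|_Y$. Hence $Y\to0$ as $j\to\infty$, which forces $M^kr^{k-m}<1$. The same argument without losses applies to both strategies and gives $rM<1$. ∎

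From now on, we abbreviate
$$s=(rM)^{1/n}.$$

**Lemma 2.** *For $0<r\le1/M$, let*
$$P_r=\sum_{t\ge1}s^{2t}A^{-t}bb^\top(A^{-t})^\top,\qquad X_r=\frac{P_r^{-1}}{r^{-2}-1}.$$
*Then $X_r\succ0$ depends smoothly on $r$, and*
$$b^\top X_rb=1,\qquad G_r(X_r)=s^2X_r,\qquad A^\top X_rA\preceq(s/r)^2X_r .$$

*Proof.* The series converges for $s$ in a neighborhood of $[0,1]$, and $P_r\succ0$ by controllability. It satisfies $s^{-2}AP_rA^\top=P_r+bb^\top$. Taking determinants gives $r^{-2}=1+b^\top P_r^{-1}b$, that is, $b^\top X_rb=1$. Taking inverses gives
$$s^2P_r^{-1}=A^\top\big(P_r^{-1}-r^2P_r^{-1}bb^\top P_r^{-1}\big)A=G_r(P_r^{-1}).$$
The last claim follows from Lemma 1(i). ∎

### 3.2 Arbitrary norms

We now choose state coordinates in which $X_{1/M}=I$. Then $\|b\|=1$, and with $K_*=K(I)=-b^\top A$, the two matrices
$$U_\pm=A+(1\pm M^{-1})\,bK_*$$
are orthogonal by Lemmas 1 and 2. Writing $U=U_-$ and $v=U^\top b$, we have
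$$U_+=(I-2bb^\top)U,\qquad A=\big(I+(M-1)bb^\top\big)U,\qquad Av=Mb. \tag{4}$$

Let $\Gamma\subset O(n)$ be the closed group generated by $U_+$ and $U_-$. It contains the reflections along all the vectors $b_i=U^ib$. Since feedback preserves controllability, $b_0,\dots,b_{n-1}$ form a basis. Consecutive vectors $b_i,b_{i+1}$ enclose a fixed angle $\theta$. Taking the traces of $A$ and $A^{-1}$ in (4) shows that
$$\cos\theta=b^\top Ub=\frac{\operatorname{tr}A-\operatorname{tr}A^{-1}}{M-M^{-1}}. \tag{5}$$

We call the plant *generic* if $n=1$ or $\theta/\pi$ is irrational. By (5), the remaining plants form a set of measure zero. The second part of the next lemma is a special case of a result of Eaton and Perlman [7].

**Lemma 3.** *The only $\Gamma$-invariant subspaces are $\{0\}$ and $\mathbb R^n$. If the plant is generic, every $\Gamma$-invariant norm is a multiple of the Euclidean norm.*

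*Proof.* A subspace that is invariant under the reflection along $b$ contains $b$ or is orthogonal to it. If it is also $U$-invariant, it contains all $b_i$ or is orthogonal to all of them. This proves the first claim.

The second claim is trivial for $n=1$. For $n\ge2$, the reflections along $b_i$ and $b_{i+1}$ compose to a rotation of their plane by $2\theta$, so $\Gamma$ contains all rotations of this plane. With $p\wedge q=pq^\top-qp^\top$, the Lie algebra of $\Gamma$ thus contains every $b_i\wedge b_{i+1}$. For a unit vector $q$,
$$[p\wedge q,\ q\wedge w]=p\wedge w-(q^\top w)\,p\wedge q-(p^\top q)\,q\wedge w .$$
By induction, the Lie algebra contains all $b_i\wedge b_j$. Hence $SO(n)\subset\Gamma$. ∎

The following lemma is the key step. It identifies the control Lyapunov norms close to the loss-free margin, and it bounds what a long run of successes can achieve, with asymptotic constant one.

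**Lemma 4.** *Consider a sequence of radii $r\le1/M$ with $\eta=1/M-r\to0$, of norms $N_r$ with $T_rN_r\le N_r$, and of integers $\ell\ge0$ such that $\ell\eta$ is bounded. After rescaling the $N_r$ and passing to a subsequence, $N_r$ converges to a $\Gamma$-invariant norm $N$, and*
$$T_r^{\ell}N_r\ \ge\ (1-o(1))\,s^{\ell}N. \tag{6}$$

*Proof.* Form $C_{\pm r}$ with $X=X_r$, and set
$$W_\pm=s^{-1}X_r^{1/2}C_{\pm r}X_r^{-1/2},\qquad V_\pm=X_r^{1/2}W_\pm X_r^{-1/2}.$$
The matrices $W_\pm$ are orthogonal, and both $W_\pm$ and $V_\pm$ tend to $U_\pm$. By (2), we have $\mathbb E[(V_\epsilon p)^\top x^+]=s\,p^\top x$ for all $p$ and $x$, whatever the input $u$ is. For every norm $Q$, this gives
$$s\,p^\top x\le\mathbb E[Q^*(V_\epsilon p)]\,\max_{\delta=\pm r}Q(x^+).$$
Minimizing over $u$, we obtain
$$(T_rQ)^*(p)\le s^{-1}\,\mathbb E\,Q^*(V_\epsilon p). \tag{7}$$

*Step 1: invariance.* Rescale such that $\max_{\|p\|=1}N_r^*(p)=1$. The functions $N_r^*$ are then $1$-Lipschitz, so a subsequence converges to a nonzero seminorm $F$. Since $N_r^*\le(T_rN_r)^*$, inequality (7) yields
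$$F(p)\le\mathbb E_*F(U_\epsilon p),$$
where $\mathbb E_*$ is the expectation for $r=1/M$.

Consequently, on each compact orbit $\Gamma p$, both $U_+$ and $U_-$ map the set of maximizers of $F$ into itself. A closed semigroup of orthogonal matrices is a group, so this set is the whole orbit. Thus $F$ is $\Gamma$-invariant. Its kernel is trivial by Lemma 3. Hence $F$ is a norm, and $N_r\to N:=F^*$.

*Step 2: comparison of long products.* For independent signs $\epsilon_1,\dots,\epsilon_\ell$, put $\mathcal U=U_{\epsilon_\ell}\cdots U_{\epsilon_1}$, and define $\mathcal W$ and $\mathcal V$ likewise. We claim that $\mathbb E\|\mathcal U-\mathcal W\|_F^2\to0$.

The linear map $L_r(Y)=\mathbb E[U_\epsilon^\top YW_\epsilon]$ does not increase the Frobenius norm, and $\mathbb E[\mathcal U^\top\mathcal W]=L_r^\ell(I)$. By smoothness and orthogonality,
$$W_\pm=U_\pm\big(I+\eta Z_\pm+O(\eta^2)\big)$$
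with skew-symmetric $Z_\pm$.

The map $L_{1/M}$ preserves the skew-symmetric matrices and has no nonzero fixed point among them. Indeed, by strict convexity of the Frobenius norm, a fixed point $S$ commutes with $U_+$ and $U_-$. It then commutes with the reflection along $b$, so $Sb$ is a multiple of $b$. Skew-symmetry gives $Sb=0$. Thus $Sb_i=0$ for all $i$, and $S=0$.

Hence there is a skew-symmetric $S$ with $S-L_{1/M}(S)=\mathbb E_*Z_\epsilon$. For this $S$,
$$L_r(I+\eta S)=I+\eta S+O(\eta^2).$$
Iterating gives $L_r^\ell(I)=I+O(\eta+\ell\eta^2)$. The claim follows because $\mathbb E\|\mathcal U-\mathcal W\|_F^2=2n-2\operatorname{tr}L_r^\ell(I)$.

*Step 3: conclusion.* We have $\mathcal V=X_r^{1/2}\mathcal WX_r^{-1/2}$ and $X_r\to I$. Iterating (7), we obtain, uniformly for $\|p\|=1$,
$$s^\ell\,(T_r^\ell N_r)^*(p)\le\mathbb E\,N_r^*(\mathcal Vp)=\mathbb E\,F(\mathcal Up)+o(1)=F(p)+o(1).$$
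Passing to dual norms gives (6). ∎

It remains to attach a norm to an arbitrary controller. We use the worst-case value function. This is a standard construction for switched systems [2], and it is applied to controllers with memory in [1].

**Lemma 5.** *Let $m=1$, and suppose that a radius $r>0$ is tolerated.*

*(i) For the zero strategy with look-ahead $d$, there is a norm $N_r$ with $T_rN_r\le N_r$ and*
$$T_r^d\big((T_r^{k-1}N_r)\circ A\big)\le N_r. \tag{8}$$

*(ii) For the hold strategy with $d=0$, there is a norm $N_r$ with the following property. For every $x$ there is a $u$ such that, for all $\delta,\delta'\in\{\pm r\}$ and $x^+=Ax+(1+\delta)bu$,*
$$N_r(x^+)\le N_r(x),\qquad (T_r^{k-1}N_r)\big(Ax^++(1+\delta')bu\big)\le N_r(x). \tag{9}$$

*Proof.* Let $\Sigma$ be the set of admissible sequences that start with $1^d$ in case (i), and with $1$ in case (ii). Define
$$N_r(x)=\inf_{\text{controllers}}\ \sup_{\sigma\in\Sigma,\ \delta,\ t}\|x(t)\|,\qquad x(0)=x.$$
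This quantity is finite by assumption and is at least $\|x\|$. For fixed $x(0)$, a controller is a family of functions of $\delta$ and $\sigma$. Such families can be added and scaled, and the trajectories then add and scale as well. Hence $N_r$ is a norm.

Let $w$ be a word with $w\Sigma\subset\Sigma$, and restrict the supremum to sequences $w\sigma'$ with $\sigma'\in\Sigma$. The inputs during $w$ do not depend on $\sigma'$, because its first $d$ entries are fixed. After $w$, the remaining inputs form a controller for the state $y$ that has been reached. In case (ii), the stored input is overwritten at that instant. The supremum is therefore at least $N_r(y)$.

We now choose each $\delta(t)=\pm r$ during $w$ after $u(t)$ is known. In case (i), the words $w=1$ and $w=1^d01^{k-1}$ give the two inequalities.

In case (ii), we use $w=1$ and $w=101^{k-1}$, for which $u(0)$ is the same. Thus $N_r(x)$ is at least the infimum over $u$ of the largest left-hand side in (9). This infimum is attained, since $N_r(x^+)\to\infty$ as $|u|\to\infty$. ∎

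## 4 SYNTHESIS

Our first controller does not switch and needs no information about the losses. Its analysis uses the usual balance between the growth rates of one quadratic function [12]. The particular function from Lemma 2 will turn out to be optimal.

**Theorem 1.** *Let $k>nm$ and $0<r<M^{-k/(k-nm)}$. Under the zero strategy, the controller $u(t)=K(X_r)x(t)$ tolerates the radius $r$. Consequently,*
$$M^{-k/(k-nm)}\le r_0(m,k)\le M^{-k/(k-m)}. \tag{10}$$

*Proof.* By Lemmas 1 and 2, $\|x\|_{X_r}$ is multiplied by at most $s$ at a success and by at most $s/r$ at a loss. Over $k$ steps, it is multiplied by at most
$$s^kr^{-m}=\big(M^kr^{k-nm}\big)^{1/n}<1.$$
The upper bound is Corollary 1. ∎

To treat look-ahead and the hold strategy, we define, in the coordinates of Section 3.2,
$$J_d=\big\|G_{1/M}^{\,d}(A^\top A)\big\|^{1/2},$$
$$J_{\rm h}=\max_{|\delta|,|\delta'|\le1/M}\big\|A\big(A+(1+\delta)bK_*\big)+(1+\delta')bK_*\big\|.$$
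By convexity, the maximum is attained at one of the four corners.

Since $\det G_{1/M}^{\,d}(A^\top A)=M^2$, we have $J_d\ge M^{1/n}$. For $\delta=\pm1/M$ and $\delta'=1/M$, the matrix in $J_{\rm h}$ maps $v$ to $\mp Ab-(M+1)b$. Hence $J_{\rm h}\ge M+1$.

**Lemma 6.** *For every $d$,*
$$\limsup_{k\to\infty}\,k\log\frac1{M\,r_d(1,k)}\le n\log J_d .$$
*The same holds for $r_{\rm h}$ and $J_{\rm h}$.*

*Proof.* Fix $J>J_d$ and define $r$ by $s^k=1/J$. Then $k\log(1/(Mr))=n\log J$, and $r\to1/M$ as $k\to\infty$.

Apply the gain $K\big(G_r^{i-1}(A^\top X_rA)\big)$ if the next loss is $i\in\{1,\dots,d\}$ steps ahead, and $K(X_r)$ otherwise. Call a loss together with the $d$ preceding steps a block. By Lemma 1(i) and continuity in $r$, a block multiplies $\|x\|_{X_r}$ by at most $J_d+o(1)$. Every other step multiplies it by at most $s<1$.

Each block is followed by at least $k-d-1$ such steps, and
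$$(J_d+o(1))\,s^{k-d-1}\to J_d/J<1.$$
An incomplete block at the start contributes only a constant factor. Hence $r$ is tolerated for large $k$.

For the hold strategy, take $J>J_{\rm h}$ and always apply $K(X_r)$. A block now consists of a loss and the preceding step, and its factor is at most $J_{\rm h}+o(1)$. The rest is unchanged. ∎

## 5 MARGINS OF WEAKLY HARD REAL-TIME CONTROL SYSTEMS

For $n=1$, the two bounds in (10) coincide. We now determine the margin for arbitrary $n$ in two regimes.

### 5.1 Rare losses

Our main result states that the lower bound in (10) is the correct one to first order.

**Theorem 2.** *For every fixed plant as in Section 2,*
$$\lim_{m/k\to0}\ \frac km\log\frac1{M\,r_0(m,k)}=n\log M,\qquad \liminf_{m/k\to0}\ \frac km\log\frac1{M\,r_{\rm h}(m,k)}\ge n\log(M+1).$$
*In particular, $r_0(m,k)=M^{-1-nm/k+o(m/k)}$, and $r_{\rm h}(m,k)<r_0(m,k)$ whenever $m/k$ is sufficiently small.*

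*Proof.* Theorem 1 shows that the upper limit of the first expression is at most $n\log M$. Every sequence that is admissible for $(1,\lceil k/m\rceil)$ is admissible for $(m,k)$. It therefore suffices to bound the two lower limits for $m=1$.

Consider either strategy. If the lower limit is infinite, there is nothing to prove. Otherwise, write it as $n\log J$, where $J\ge1$ by Corollary 1. Along a sequence $k\to\infty$, choose tolerated radii $r<1/M$ with $k\log(1/(Mr))\to n\log J$. Then $r\to1/M$, the product $k(1/M-r)$ is bounded, and $s^{k-1}\to1/J$.

Apply Lemma 4 with $\ell=k-1$ to the norms from Lemma 5. Rescaling does not affect (8) or (9). We obtain a $\Gamma$-invariant norm $N$ with
$$N_r\to N,\qquad T_r^{k-1}N_r\ge(J^{-1}-o(1))\,N. \tag{11}$$
Since $b=Uv$, we have $N(b)=N(v)$.

For the zero strategy, (8) with $d=0$ and (11) give $N(Ax)\le JN(x)$ for all $x$. By (4), $N(Av)=MN(b)=MN(v)$. Hence $J\ge M$.

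For the hold strategy, fix $x$. The inputs in (9) are bounded, by the first inequality there. Any limit point $u$ satisfies
$$N(x^+)\le N(x),\qquad N\big(Ax^++(1+\delta')bu\big)\le JN(x) \tag{12}$$
for all $\delta,\delta'\in\{\pm1/M\}$.

Take $x=v$. The first inequality in (12) reads $|M+(1\pm M^{-1})u|\le1$. The plus sign gives $u\ge-M$ and the minus sign gives $u\le-M$. Thus $u=-M$ and $x^+=\mp b$. With $\delta'=1/M$, the second inequality becomes
$$N\big(\mp Ab-(M+1)b\big)\le JN(b).$$
Averaging over the two signs and using the triangle inequality gives $J\ge M+1$. ∎

Thus neither nonlinearity nor knowledge of past losses improves the first-order term. The next theorem shows that knowledge of future losses does, and by how much.

**Theorem 3.** *Let the plant be generic. For every fixed $d$,*
$$\lim_{k\to\infty}k\log\frac1{M\,r_d(1,k)}=n\log J_d,\qquad \lim_{k\to\infty}k\log\frac1{M\,r_{\rm h}(1,k)}=n\log J_{\rm h}.$$
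*Moreover, $M=J_0\ge J_1\ge J_2\ge\cdots$ and $J_d\to M^{1/n}$.*

*Proof.* Lemma 6 bounds the upper limits. If a lower limit equals $n\log J$, we obtain (11) exactly as in the proof of Theorem 2. By Lemma 3, we may now assume that $N=\|\cdot\|$.

For the zero strategy, (8), (11), and Lemma 1(iii) give $G_{1/M}^{\,d}(A^\top A)\preceq J^2I$ in the limit. Hence $J\ge J_d$. For the hold strategy, the first inequality in (12) and identity (3) force $u=K_*x$ for every $x$. The second inequality in (12) then gives $J\ge J_{\rm h}$.

It remains to study the sequence $J_d$. The map $G=G_{1/M}$ is monotone and homogeneous by Lemma 1(iii). It fixes $I$ and preserves determinants. By (4), $I\preceq A^\top A$ and $\|A\|=M$. Hence $J_0=M$, the sequence $J_d$ is nonincreasing, and all matrices $G^d(A^\top A)$ lie between $I$ and $M^2I$.

Let $Y$ be a limit point of these matrices and let $\mu=\lim J_d^2$. For every $j$, the matrix $Y_j=G^j(Y)$ has largest eigenvalue $\mu$ and determinant $M^2$. Let $E_j$ be its eigenspace for $\mu$. For $x\in E_{j+1}$, identity (3) with $X=Y_j$ and $u=K_*x$ gives
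$$\mu\|x\|^2=\|x\|^2_{G(Y_j)}\le\mathbb E_*\|U_\epsilon x\|_{Y_j}^2\le\mu\|x\|^2 .$$
Thus $U_\pm E_{j+1}\subset E_j$. The dimension of $E_j$ is therefore constant from some index $j_0$ on, and $U_+E_{j+1}=UE_{j+1}=E_j$ for $j\ge j_0$.

Each of these spaces is invariant under the reflection along $b$. Hence $E_{j_0}=U^iE_{j_0+i}$ is invariant under the reflection along $b_i$ for every $i\ge0$. So each $b_i$ lies in $E_{j_0}$ or is orthogonal to it. Since $\cos\theta\ne0$, the same alternative holds for all $i$. As $E_{j_0}\neq\{0\}$, it follows that $E_{j_0}=\mathbb R^n$. Thus $Y_{j_0}=\mu I$ and $\mu^n=M^2$. ∎

### 5.2 Strongly unstable plants

We now allow arbitrary $m$ and $k$. Write
$$\det(zI-A)=z^n-a_1z^{n-1}-\dots-a_n,\qquad M_\pm=M\pm\sum_{i<n}|a_i|,\qquad \kappa=\lceil k/n\rceil.$$
Note that $|a_n|=M$, and that $\kappa>m$ is equivalent to $k>nm$.

**Theorem 4.** *Consider the zero strategy with $d=0$.*

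*(i) If $k>nm$, the deadbeat state feedback tolerates every radius $r<M_+^{-\kappa/(\kappa-m)}$.*

*(ii) Let $M_-\ge1$. If $k>nm$, then $r_0(m,k)\le M_-^{-\kappa/(\kappa-m)}$. If $k\le nm$, no controller tolerates even $r=0$.*

*Proof.* In controller canonical form, $x(t)=(y_{t-n+1},\dots,y_t)$ and
$$y_{t+1}=f_t+\sigma(t)(1+\delta(t))u(t),\qquad f_t=\sum_{i=1}^na_iy_{t+1-i}.$$

(i) With $u(t)=-f_t$, we have $y_{t+1}=f_t$ at a loss and $y_{t+1}=-\delta(t)f_t$ at a success. For $t\ge\kappa n$, expand $y_t$ by applying this recursion $\kappa$ times. Each resulting term involves $\kappa$ distinct instants within a window of length $(\kappa-1)n+1\le k$. At most $m$ of them are losses. Hence
$$|y_t|\le r^{\kappa-m}M_+^{\kappa}\max_{t-\kappa n\le i<t}|y_i|,$$
and the factor on the right is less than one.

(ii) Fix a controller and let $x(0)=(0,\dots,0,1)$. We construct $\sigma$ and $\delta$ step by step, together with a marker $\tau$, initially $0$. At each time $t$, we maintain
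$$\tau\le t<\tau+n,\qquad |y_i|\le|y_\tau|\quad\text{for }\tau<i\le t.$$

If $t+1<\tau+n$, set $\sigma(t)=1$ and $\delta(t)=0$. Move the marker to $t+1$ if $|y_{t+1}|>|y_\tau|$.

If $t+1=\tau+n$, call $t$ *critical*. Then $|f_t|\ge M_-|y_\tau|$. Number the critical instants by $j=0,1,\dots$. If $(j\bmod\kappa)<m$, set $\sigma(t)=0$, so that $y_{t+1}=f_t$. Otherwise, set $\sigma(t)=1$ and choose $\delta(t)=\pm r$ such that
$$|y_{t+1}|=|f_t+u(t)|+r|u(t)|\ge r|f_t|.$$
In both cases, move the marker to $t+1$.

Critical instants are at least $n$ steps apart, so a window of length $k$ contains at most $\kappa$ of them. Hence $\sigma$ is admissible. Over $\kappa$ critical instants, $|y_\tau|$ is multiplied by at least $M_-^\kappa r^{\kappa-m}$ if $\kappa>m$, and by at least $M_-^\kappa$ if $\kappa\le m$. The marker tends to infinity. Thus the state does not converge to zero if this factor is at least one. ∎

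In terms of the poles $\lambda_i$, we have $|M_\pm/M-1|\le\prod_i(1+|\lambda_i|^{-1})-1$. For fixed $n$, $m$, and $k>nm$, Theorem 4 therefore gives
$$r_0(m,k)=(1+o(1))\,M^{-\kappa/(\kappa-m)}\qquad\text{as }\min_i|\lambda_i|\to\infty.$$

For the characteristic polynomial $z^n-M$, the bounds of Theorem 4 coincide. If $n$ divides $k$, the lower bound in (10) is thus attained for every $M>1$. The condition $k>nm$ in Theorem 1 cannot be weakened either, since $M_->1$ holds on a nonempty open set of plants.

## 6 NUMERICAL EXAMPLE

The example in [15] has
$$A=\begin{pmatrix}0&1\\1&1\end{pmatrix},\qquad b=\begin{pmatrix}0\\1\end{pmatrix},\qquad (m,k)=(1,3),$$
and uses the zero strategy. Its only unstable pole is $\varphi=(1+\sqrt5)/2$. By Theorem 1 and Corollary 1, its margin is exactly $\varphi^{-3/2}\approx0.486$ for every look-ahead, compared with $0.618$ without losses. The radius one printed in [15] cannot be tolerated even for constant $\delta$, because $\delta=-1$ disconnects the input.

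As a second example, consider a plant with a double pole at $2$, so that $n=2$ and $M=4$. In the coordinates of Section 3.2,
$$A=\begin{pmatrix}3.2&-2.4\\0.6&0.8\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix}.$$
Here $\cos\theta=4/5$. The only rational values of the cosine at rational multiples of $\pi$ are $0$, $\pm\frac12$, and $\pm1$, so the plant is generic. By Theorem 3, the margins for $m=1$ are $4^{-1-\gamma/k+o(1/k)}$ with $\gamma=n\log J/\log M$. The values are listed in Table 1.

**Table 1.** Cost of one loss, in samples, for the plant with a double pole at 2.

| | hold | $d=0$ | $d=1$ | $d=2$ | $d=3$ | $d\to\infty$ |
|---|---|---|---|---|---|---|
| $J$ | 8.551 | 4 | 3.310 | 2.481 | 2.151 | 2 |
| $\gamma$ | 3.10 | 2 | 1.73 | 1.31 | 1.11 | 1 |

For this plant, announcing a loss three steps ahead removes almost 90% of the cost in excess of one sample.

## 7 CONCLUSION

We studied the largest time-varying input gain error that a single-input WHRT control system can tolerate. This margin depends on the number of unstable poles as well as on their product. For a fixed plant without poles on the unit circle and for rare losses, an unannounced loss costs one sample per unstable pole. A static gain with the zero strategy achieves this cost, and no controller with the hold strategy does. For generic plants and $m=1$, the benefit of announcing a loss $d$ steps ahead is given by $d$ steps of a Riccati recursion.

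The limits in Theorems 2 and 3 are taken for a fixed plant, and our proofs give no rate of convergence. The exact margin for a general plant with $n\ge2$ and a fixed window remains open, as does the case of several inputs.
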